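# The Exact Exponent of Sieve Approximation for Quadratic Entropic Optimal Transport in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sieve method for entropic optimal transport replaces each marginal constraint by $n$ moment restrictions. This paper determines how fast such a method can converge without a curse of dimensionality. The setting is the quadratic cost, arbitrary marginals on the unit ball of $\mathbb R^d$, and a fixed regularization parameter $\gamma$. The answer is the exponent
$$\theta(\gamma)=\min\Big\{1,\ \frac4\pi\arctan\frac{\pi}{2\gamma}\Big\}.$$
For every $0<s<\theta(\gamma)$, some sieve chosen independently of the marginals has worst-case error $O((d/n)^s)$. For every $s>\theta(\gamma)$, every such sieve has worst-case error at least $n^{-s}$ once $n$ is large and $d$ exceeds a multiple of $\log n$. The error may be measured in the optimal value or in the relative entropy of the plan. The same number is the critical dimension-free Hölder exponent of the value with respect to the best maximum mean discrepancy with a bounded kernel. The entropic potentials have dimension-free norms in some reproducing kernel Hilbert space with kernel bounded by one if and only if $\gamma<\pi/2$. Consequences are drawn for a sieve M-estimator, for sieves adapted to a marginal, and for shallow neural networks.

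## 1 Introduction

Much of the use of optimal transport in statistics and machine learning goes through entropic regularization (Cuturi, 2013). Given probability measures $P_X,P_Y$, a cost $c$ and $\gamma>0$, the entropic optimal transport (EOT) value is
$$T(P_X,P_Y)=\min_{P\in\Pi(P_X,P_Y)}J(P),\qquad J(P)=\int c\,dP+\gamma^{-1}H(P\mid P_X\otimes P_Y).\tag{1.1}$$
Here $\Pi(P_X,P_Y)$ is the set of couplings and $H$ is relative entropy. The minimizer is denoted by $P_\gamma$.

One way to estimate (1.1) is to discretize the marginals by sampling. For the quadratic cost and bounded supports this has the parametric rate, with a constant free of the dimension (Rigollet and Stromme, 2022). A second way keeps the marginals and restricts the dual variables. They may be restricted to a reproducing kernel Hilbert space (RKHS; Genevay et al., 2016), to a neural network (Seguy et al., 2018), or to combinations of finitely many moment functions (Tabri, 2025).

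Tabri (2025) emphasizes that the dimension enters the error bound for his sieve M-estimator only through the logarithm of the sieve size. He also asks whether the dependence on $\gamma$ can be improved for the quadratic cost. The size of his sieve, however, is controlled by a Vapnik–Chervonenkis bound whose exponent grows with $d$. This leaves a basic question. How many moment restrictions does EOT need in high dimensions, when the moment functions are chosen as well as possible?

This paper answers the question in the following setting, which is in force throughout.

**Assumption 1.** (i) $P_X$ and $P_Y$ are supported in the closed unit ball $B_d$ of $\mathbb R^d$. (ii) $c(x,y)=|x-y|^2/2$.

A ball of radius $r$ reduces to this case with $\gamma r^2$ in place of $\gamma$.

A *sieve of size $n$* is a pair $(V,W)$ of linear spaces of bounded Borel functions on $B_d$, each of dimension at most $n$. Its value $T_{V,W}$ is the infimum of $J(P)$ over the probability measures $P$ that satisfy
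$$\int v(x)\,dP=\int v\,dP_X\quad(v\in V),\qquad \int w(y)\,dP=\int w\,dP_Y\quad(w\in W).\tag{1.2}$$
Clearly $0\le T_{V,W}\le T\le 2$. The best worst-case error of a sieve is
$$\mathcal E(n,d)=\inf_{(V,W)\text{ of size }n}\ \sup_{P_X,P_Y}\ \big(T-T_{V,W}\big).$$
Its behavior in high dimensions is governed by
$$\theta=\theta(\gamma)=\min\Big\{1,\ \frac4\pi\arctan\frac{\pi}{2\gamma}\Big\}.\tag{1.3}$$

The formula has a complex-analytic origin. Up to a quadratic term and a sign, an entropic potential is the logarithm of a Laplace transform $\int e^{\gamma\langle x,y\rangle}d\beta(y)$. The proofs have three steps.

(a) The functions that a kernel approximates with exponent $s$ are organized into a Banach algebra. In this algebra a linear function of norm at most one has spectrum within distance $\tan(\pi s/4)$ of the real axis.

(b) The Laplace transforms, over all $\beta$ and all $d$, form a precompact set modulo rotations. Gelfand theory then bounds their logarithms uniformly, provided $\gamma\tan(\pi s/4)<\pi/2$.

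(c) The zero of $\cosh(\gamma t)$ at $t=i\pi/(2\gamma)$ is turned into a perturbation of a marginal that changes the value and is invisible to a given sieve.

### 1.1 Summary of Contributions

1. Theorem 1 shows that $\mathcal E(n,d)\le C(d/n)^s$ for $0<s<\theta$. It also shows that $\mathcal E(n,d)\ge n^{-s}$ for $s>\theta$, when $n$ is large and $d\ge A\log n$. The exponent equals one up to $\gamma=\pi/2$, decreases after that, and is asymptotic to $2/\gamma$.

2. Theorem 2 identifies $\theta$ as the critical Hölder exponent, uniformly in $d$, of $T$ with respect to the best maximum mean discrepancy. Among kernels bounded by one, dimension-free RKHS bounds on the potentials exist exactly when $\gamma<\pi/2$.

3. Theorem 3 treats a kernel sieve M-estimator based on $N$ draws from the reference measure. Its risk is $O(N^{-1/2})$ uniformly in $d$ when $\gamma<\pi/2$. For $\gamma>\pi/2$ its best dimension-free exponent is $\theta/(1+\theta)$.

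4. Theorem 4 shows that the threshold $\pi/2$ and the order $1/\gamma$ of the exponent persist when $V$ may depend on $P_X$. In contrast, a quadratic term and $n$ ReLU units fitted to both marginals give error $O(n^{-s})$ for all $s<1$ and all $\gamma$, uniformly in $d$.

The letters $C$ and $A$ denote positive constants that depend only on $\gamma$ and on the exponents under discussion. They may change from line to line. The constants in the upper bounds come from a compactness argument and are not explicit.

### 1.2 Organization of the paper

Section 2 relates the sieve error to approximation of the potentials and states the key approximation result. Section 3 contains the main theorems. Section 4 compares them with earlier work and treats sieves that depend on the marginals. Proofs are in Appendix A, and technical lemmas are in Appendices B and C.

## 2 The Moment-Restricted Information Projection and Its Approximation

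Define $dR_\gamma=a_\gamma^{-1}e^{-\gamma c}\,d(P_X\otimes P_Y)$, where $a_\gamma$ is the normalizing constant. Then
$$\gamma J(P)=H(P\mid R_\gamma)-\log a_\gamma,\tag{2.1}$$
so both $T$ and $T_{V,W}$ are values of information projections of $R_\gamma$ (Csiszár, 1975).

For a probability measure $\beta$ on $B_d$, put
$$\phi_\beta(x)=\int e^{\gamma\langle x,y\rangle}d\beta(y),\qquad f_\beta=\log\phi_\beta,\qquad u_\beta(x)=\frac\gamma2|x|^2-f_\beta(x).$$
On $B_d$ one has $|u_\beta|\le3\gamma/2$. Write $(v\oplus w)(x,y)=v(x)+w(y)$.

For a bounded cost, a coupling solves (1.1) if and only if its density with respect to $P_X\otimes P_Y$ is $e^{u\oplus u'-\gamma c}$ for bounded functions $u,u'$, the potentials (see Nutz, 2021). The first marginal constraint gives $u(x)=-\log\int e^{u'(y)-\gamma c(x,y)}dP_Y(y)$, and this formula defines $u$ on all of $B_d$. The same holds for $u'$. Hence, up to additive constants,
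$$u=u_\beta,\qquad u'=u_{\beta'}\tag{2.2}$$
for some probability measures $\beta,\beta'$ on $B_d$.

Let $z_{v,w}=(v-\int v\,dP_X)\oplus(w-\int w\,dP_Y)$. Set $z^*=z_{u,u'}$ and $\vartheta^*=\int e^{z^*}dR_\gamma$. Then
$$dP_\gamma=\frac{e^{z^*}}{\vartheta^*}\,dR_\gamma,\qquad T=-\gamma^{-1}\log(a_\gamma\vartheta^*).$$
Finally, let $\psi(t)=e^t-1-t$.

**Proposition 2.1.** *Let $(V,W)$ be a sieve.*

1. *The infimum defining $T_{V,W}$ is attained at a unique $P_{V,W}$, and*
$$T_{V,W}=-\gamma^{-1}\log\Big(a_\gamma\min_{v\in V,\,w\in W}\int e^{z_{v,w}}dR_\gamma\Big),\qquad \gamma(T-T_{V,W})=H(P_\gamma\mid P_{V,W}).$$
2. *For all $v\in V+\mathbb R$ and $w\in W+\mathbb R$,*
$$\gamma(T-T_{V,W})\le\frac12\int\psi\big(2(v-u_\beta)\big)\,dP_X+\frac12\int\psi\big(2(w-u_{\beta'})\big)\,dP_Y.$$

*Proof.* See Appendix A.1. ∎

By Part 1, every statement about the sieve value is also a statement about the plan. Part 1 also shows that bounding the multipliers, as in Tabri (2025), can only increase the approximation error.

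The lower bounds use two-point targets. For a unit vector $y$, let
$$\nu_y=\tfrac12(\delta_y+\delta_{-y}),\qquad F(t)=\log\cosh(\gamma t),\qquad F_y(x)=F(\langle x,y\rangle).$$
A measure is *symmetric* if it is invariant under $x\mapsto-x$.

**Proposition 2.2.** *Let $P_X=\mu$ be a symmetric probability measure on the unit sphere, and let $P_Y=\nu_y$. Let $h$ be an even Borel function with $|h|\le1$ and $\int h\,d\mu=0$.*

1. $T(\mu,\nu_y)=1-\gamma^{-1}\int F_y\,d\mu$.
2. *Some coupling $P^h$ of $(1+h)\mu$ and $\nu_y$ satisfies $\gamma(T-J(P^h))\ge\int(F_yh-h^2)\,d\mu$.*
3. *Suppose that $\int vh\,d\mu=0$ for all $v\in V$. Then $\gamma(T-T_{V,W})\ge\int(F_yh-h^2)\,d\mu$ for every $W$. If also $\int F_yh\,d\mu\ge\epsilon$ with $0<\epsilon\le1$, then $\gamma(T-T_{V,W})\ge\epsilon^2/4$.*

*Proof.* See Appendix A.2. ∎

The upper bounds use one kernel for all $\gamma$ and $d$:
$$k_0(x,x')=\frac12|x|^2|x'|^2+\frac12\sum_{j\ge0}\frac{\langle x,x'\rangle^j}{(j+1)(j+2)}.$$
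It satisfies $k_0(x,x)\le1$ on $B_d$. Let $\mathcal H$ be its RKHS.

Call $s\in(0,1]$ *admissible* if $\gamma\tan(\pi s/4)<\pi/2$. The admissible exponents are those in $(0,\theta)$, together with $s=1$ when $\gamma<\pi/2$.

**Proposition 2.3.** *Let $s$ be admissible. There is $C_1=C_1(\gamma,s)$ with the following property. For every $d$, every probability measure $\beta$ on $B_d$ and every $\delta\in(0,1]$, some $g\in\mathcal H$ satisfies*
$$\|u_\beta-g\|_\infty\le C_1\delta^s,\qquad\|g\|_{\mathcal H}\le C_1\delta^{s-1}.$$
*When $s=1$ one can take $g=u_\beta$.*

*Proof.* See Appendix A.3. ∎

## 3 Sieve Rates and M-Estimation

The main result identifies the exponent of $\mathcal E(n,d)$.

**Theorem 1.** *Suppose that Assumption 1 holds, and fix $\gamma>0$.*

1. *For every admissible $s$ there is $C$ such that $\mathcal E(n,d)\le C(d/n)^s$ for all $n,d\ge1$.*
2. *For every $s>\theta$ there is $A$ such that $\mathcal E(n,d)\ge n^{-s}$ whenever $n\ge A$ and $d\ge A\log n$.*

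*In particular, $\mathcal E(n,d)=n^{-\theta+o(1)}$ as $n\to\infty$ with $d/\log n\to\infty$ and $d=n^{o(1)}$.*

*Proof.* See Appendix A.4. ∎

The exponent is also a property of the functional $T$ itself, with no reference to a relaxation. Call a positive semidefinite Borel kernel $k$ on $B_d$ *normalized* if $k(x,x)\le1$ and its RKHS $\mathcal H_k$ is separable. Its maximum mean discrepancy is
$$\mathrm{MMD}_k(\mu,\mu')=\sup_{\|g\|_{\mathcal H_k}\le1}\int g\,d(\mu-\mu').$$

**Theorem 2.** *Suppose that Assumption 1 holds, and fix $\gamma>0$.*

1. *For every admissible $s$ there is $C$ such that, in every dimension,*
$$|T(\mu,\nu)-T(\mu',\nu')|\le C\big(\mathrm{MMD}_{k_0}(\mu,\mu')^s+\mathrm{MMD}_{k_0}(\nu,\nu')^s\big).$$
2. *For every $s>\theta$ there is $A$ with the following property. Let $0<\delta\le1/A$ and $d\ge A\log(1/\delta)$, and let $k$ be any normalized kernel on $B_d$. Then there are $\mu,\mu',\nu$ with*
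$$\mathrm{MMD}_k(\mu,\mu')\le\delta,\qquad|T(\mu,\nu)-T(\mu',\nu)|\ge\delta^s.$$
3. *The following are equivalent:*
   - *(i) $\gamma<\pi/2$;*
   - *(ii) there are normalized kernels $k_d$ on $B_d$ with $\sup_{d,\beta}\|u_\beta\|_{\mathcal H_{k_d}}<\infty$;*
   - *(iii) there are normalized kernels $k_d$ such that $T(\cdot,\nu)$ is Lipschitz for $\mathrm{MMD}_{k_d}$, with a constant independent of $d$ and $\nu$.*

*Proof.* See Appendix A.5. ∎

Now consider the sampling scheme of Tabri (2025). The marginals are known, and $\omega_1,\dots,\omega_N$ are independent draws from $R_\gamma$. For $M>0$ define
$$\mathcal Z_M=\big\{z_{v,w}:\ \|v\|_{\mathcal H},\|w\|_{\mathcal H}\le M,\ \ \|v\|_\infty,\|w\|_\infty\le2\gamma\big\},$$
$$\hat\vartheta_M=\inf_{z\in\mathcal Z_M}\frac1N\sum_{j=1}^Ne^{z(\omega_j)},\qquad\hat T_M=-\gamma^{-1}\log(a_\gamma\hat\vartheta_M).$$

**Theorem 3.** *Suppose that Assumption 1 holds, and fix $\gamma>0$.*

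1. *Let $s$ be admissible and $M=C_1N^{(1-s)/(2+2s)}$. Then, for all $N$, all $d$ and all marginals,*
$$\mathbb E|\hat T_M-T|\le CN^{-s/(1+s)}.$$
2. *Let $\gamma>\pi/2$ and $\theta<s<1$. Then, for all large $N$,*
$$\inf_{M>0}\ \sup_{d,P_X,P_Y}\ \mathbb E|\hat T_M-T|\ge C^{-1}N^{-s/(1+s)}.$$

*Proof.* See Appendix A.6. ∎

## 4 Discussion

### 4.1 Other Approaches

Alfonsi et al. (2019) introduced moment relaxations of unregularized transport. They proved rates for particular test functions and noted that tensor grids suffer from the dimension. Related relaxations are studied by Voronin (2025), Khoo and Tang (2025) and De Pascale et al. (2026).

For EOT, Genevay et al. (2019) place the potentials in a Sobolev RKHS, and Mena and Niles-Weed (2019) bound their derivatives. In both papers the order of smoothness and the constants grow with $d$. Wang and Goldfeld (2024) bound the error of neural estimators, also with constants that depend on $d$. Vayer and Gribonval (2023) obtain Hölder bounds for Wasserstein distances in terms of kernel norms on restricted classes of measures.

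The closest precedents for the present results concern a single ridge function. Shalev-Shwartz et al. (2011) approximate a sigmoid in a power-series RKHS, with a norm bound exponential in the slope. Daniely et al. (2014) prove lower bounds for kernel methods for halfspaces by averaging over the sphere. Theorems 1 and 2 require two further things: the exact exponent, and uniformity over all mixing measures $\beta$ in all dimensions.

Several tools are borrowed:

- The link between approximate rank and Hilbert space factorization, with its spectral lower bounds, is familiar from communication complexity (Lee and Shraibman, 2009).
- Polyanskiy et al. (2017) use three-lines arguments to find exact exponents in a different moment problem.
- The spaces in Appendix B are real interpolation spaces (Bergh and Löfström, 1976).
- Lemma B.3 follows Gelfand's proof of the Wiener–Lévy theorem.
- The sampling step for networks is the Maurey argument used by Barron (1993).

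### 4.2 Theorems 1–3

Suppose that $\mathcal E(n,d)\le C_d\,n^{-s}$ for all $n$ and $d$, with $s>\theta$. Apply Part 2 of Theorem 1 with an exponent between $\theta$ and $s$ and with $n=\lfloor e^{d/A}\rfloor$. It follows that $C_d$ grows exponentially in $d$. For $s<\theta$, Part 1 gives $C_d=Cd^s$. So $\theta$ is the rate at which the curse of dimensionality begins.

| $\gamma$ | $\le\pi/2$ | 2 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| $\theta$ | 1 | 0.848 | 0.388 | 0.198 | 0.020 |
| $\theta/(1+\theta)$ | 0.5 | 0.459 | 0.279 | 0.166 | 0.020 |

In high dimensions, accuracy $\epsilon$ requires $\epsilon^{-1/\theta+o(1)}$ moments, up to a factor $d$. For large $\gamma$ one has $1/\theta\sim\gamma/2$. Thus the regularization parameter enters the exponent of the sieve size, and no choice of moment functions made in advance removes it. This does not settle the question of Tabri (2025) in fixed dimension.

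The obstruction belongs to linear summaries of the marginals. The empirical Sinkhorn estimator has a dimension-free parametric rate for every $\gamma$. Empirical measures lie within $O(N^{-1/2})$ of their targets in every normalized MMD, and one might hope to explain that rate by this fact alone. By Theorem 2, a dimension-free Lipschitz bound of the required kind exists only for $\gamma<\pi/2$.

### 4.3 An Extension: Sieves That Depend on the Marginals

Moment functions are often tuned to the marginal they constrain, for instance by placing thresholds at its quantiles. Part 1 below covers all such choices. Part 2 concerns moment functions fitted to both marginals, as happens when a network is trained on the dual objective.

**Theorem 4.** *Suppose that Assumption 1 holds, and fix $\gamma>0$.*

1. *If $\gamma>\pi/2$, there are $s<1$, with $s\le22/\gamma$, and $A$ such that the following holds. For all $n\ge A$ and $d\ge A\log n$ there is a marginal $P_X$ such that, for every $V$ of dimension at most $n$, some $P_Y$ gives*
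$$T-T_{V,W}\ge n^{-s}\quad\text{for every }W.$$
*For arbitrary $\gamma$, the same conclusion holds for every $s>1$.*
2. *For every $s\in(0,1)$ there is $C$ such that the following holds for all $n$, $d$, $P_X$ and $P_Y$. There are spaces $V,W$, each spanned by $|\cdot|^2$ and $n$ functions of the form $(\langle\cdot,e\rangle-t)_+$, with $T-T_{V,W}\le Cn^{-s}$.*

*Proof.* See Appendix A.7. ∎

### 4.4 Open Directions

When $d$ is a power of $n$, the two bounds in Theorem 1 differ by a factor of about $d^\theta$. For sieves adapted to their own marginal, the exponent is located only between $\theta$ and the bound in Theorem 4. The lower bound in Theorem 3 concerns the stated estimator, not all kernel M-estimators. Explicit constants, and the analogue of (1.3) for other costs, also remain to be found.

## A Proofs of Results

### A.1 Proposition 2.1

**Part 1.** Modulo null functions, the $z_{v,w}$ with $v\in V$ and $w\in W$ form a finite-dimensional space. Each nonzero element has mean zero under $P_X\otimes P_Y$, which is equivalent to $R_\gamma$. It is therefore positive on a set of positive $R_\gamma$-measure. So the convex function $z\mapsto\int e^zdR_\gamma$ tends to infinity along every ray, and it attains its minimum $\vartheta_0$ at some $z_0$.

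The first-order conditions say that $dP_0=e^{z_0}dR_\gamma/\vartheta_0$ satisfies (1.2). Any $P$ satisfying (1.2) has $\int z_0\,dP=0$, and hence
$$H(P\mid R_\gamma)=H(P\mid P_0)-\log\vartheta_0.$$
With (2.1), this shows that $P_{V,W}=P_0$ and gives the first formula. Taking $P=P_\gamma$ gives the second.

**Part 2.** Let $P$ satisfy (1.2) with $J(P)<\infty$, and put $\Delta=(v-u_\beta)\oplus(w-u_{\beta'})$. The form of the density of $P_\gamma$ gives $\gamma J(P)=H(P\mid P_\gamma)+\int u\oplus u'\,dP$. The measures $P$ and $P_\gamma$ give $v\oplus w$ the same integral. By the Gibbs variational inequality and $\log t\le t-1$,
$$\gamma(T-J(P))=\int\Delta\,d(P-P_\gamma)-H(P\mid P_\gamma)\le\log\int e^\Delta dP_\gamma-\int\Delta\,dP_\gamma\le\int\psi(\Delta)\,dP_\gamma.$$
Convexity of $\psi$ finishes the proof. ∎

### A.2 Proposition 2.2

For a symmetric probability measure $\mu'$ on the sphere, consider the measure with density
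$$(x,y')\mapsto\frac{e^{\gamma\langle x,y'\rangle}}{\cosh(\gamma\langle x,y\rangle)}$$
with respect to $\mu'\otimes\nu_y$. Its first marginal is $\mu'$, and by symmetry its second marginal is $\nu_y$. Since $c(x,y')=1-\langle x,y'\rangle$ on the sphere, the density has the form that characterizes the optimum. Evaluating the objective gives Part 1.

Let $P^h$ be this coupling for $\mu'=(1+h)\mu$. The reference measure in $J$ is $\mu\otimes\nu_y$, so
$$J(P^h)=T(\mu',\nu_y)+\gamma^{-1}H(\mu'\mid\mu).$$
Part 2 follows from Part 1 and $H(\mu'\mid\mu)\le\int h^2d\mu$.

Under the hypothesis of Part 3, $P^h$ satisfies (1.2) for every $W$. This proves the first claim there. The second follows on replacing $h$ by $\epsilon h/2$. ∎

### A.3 Proposition 2.3

A feature map for $k_0$ is
$$\Phi(x)=2^{-1/2}\Big(|x|^2,\ \big(x^{\otimes j}/\sqrt{(j+1)(j+2)}\big)_{j\ge0}\Big).\tag{A.1}$$
Thus $|\cdot|^2$ has $\mathcal H$-norm at most $\sqrt2$. If $g_1$ belongs to the algebra $\mathcal A$ of Appendix B, then the restriction of $\operatorname{Re}g_1$ to $B_d$ has $\mathcal H$-norm at most $2\|g_1\|_{\mathcal A}$.

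Lemma B.3 and (B.1) give $g_1\in\mathcal A$ with $\|f_\beta-g_1\|_\infty+\delta\|g_1\|_{\mathcal A}\le C\delta^s$. For $s=1$, Lemma B.3 allows $g_1=f_\beta$. Take $g=\frac\gamma2|\cdot|^2-\operatorname{Re}g_1$. ∎

### A.4 Theorem 1

**Part 1.** The error never exceeds 2, so assume $n\ge d$.

The theorem of Pajor and Tomczak-Jaegermann (1986), in its dual form, states the following. Let $\iota$ be a linear map from a finite-dimensional Euclidean space to a Banach space, and let $\mathbf g$ be a standard Gaussian vector. Then there is a subspace $V$ of dimension at most $n$ such that
$$\operatorname{dist}(\iota h,V)\le Cn^{-1/2}\,|h|\ \mathbb E\|\iota\mathbf g\|\qquad\text{for all }h,$$
with $C$ universal.

Let $\Phi_n$ be (A.1) with the terms $j>n$ deleted. Then $|\Phi-\Phi_n|\le n^{-1/2}$ on $B_d$. Apply the theorem to $\iota h=\langle h,\Phi_n(\cdot)\rangle\in C(B_d)$.

Since $|x^{\otimes j}-x'^{\otimes j}|\le\min(2,j|x-x'|)$, one has $|\Phi_n(x)-\Phi_n(x')|^2\le C|x-x'|$. So the Gaussian process $\iota\mathbf g$ has variance at most one and $\epsilon$-covering numbers at most $(C/\epsilon^2)^d$. Dudley's bound gives $\mathbb E\|\iota\mathbf g\|_\infty\le C\sqrt d$. Therefore, in the uniform norm,
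$$\operatorname{dist}(g,V)\le C\sqrt{d/n}\,\|g\|_{\mathcal H}\qquad(g\in\mathcal H).$$
Proposition 2.3 with $\delta=\sqrt{d/n}$ now yields $\operatorname{dist}(u_\beta,V)\le C(d/n)^{s/2}$ for every $\beta$. Take $W=V$ and apply Part 2 of Proposition 2.1, using $\psi(t)\le Ct^2$ on bounded intervals.

**Part 2.** If $\gamma\le\pi/2$ then $s>1$, and the claim follows from Part 1 of Theorem 4, which is proved independently below. So let $\gamma>\pi/2$ and fix $s'$ with $\theta<s'<\min(s,1)$. It suffices to treat one dimension $d=O(\log n)$, because $B_d$ embeds in every ball of higher dimension.

*Choice of parameters.* The function $F$ is holomorphic near $[-1,1]$ and $F(0)=0$. Hence there is $C_0\ge2$ with $|F^{(j)}|/j!\le C_0^j$ on $[-1,1]$ for all $j\ge1$. Let $A_0$ be the constant of Lemma C.1 for the exponent $s'$. Fix an integer $L$ so large that
$$\frac{L}{\log(2eL)}\ge A_0,\qquad\eta:=\frac{\log(4C_0)}{\log(2eL)}<\frac{1-s'}2.$$
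Put $K=\lceil\log n/\log(2eL)\rceil$ and $d=LK$. For large $n$, Lemma C.1 applies with $\delta=n^{-1/2}$ and provides a signed measure $\sigma$. The notation $m$, $\sigma_y$ and $\mathsf S_\sigma$ is that of Appendix C.

*A measure that annihilates the sieve.* Given $V$, let $\tilde V$ be the space of functions on the sphere spanned by the even parts of elements of $V$ and of polynomials of degree at most $K$. Then
$$\dim\tilde V\le n+\binom{d+K}K\le n+(2eL)^K\le Cn.$$
Choose $e_i\in\tilde V$ that form an orthonormal basis of its image in $L^2(m)$, and put $g_y=\sum_i(\mathsf S_\sigma e_i)(y)\,e_i$. Then
$$\int\|g_y\|_{L^2(m)}^2\,dm(y)=\sum_i\|\mathsf S_\sigma e_i\|^2_{L^2(m)}\le Cn\delta^2=C.$$
Fix $y$ with $\|g_y\|_{L^2(m)}^2\le C$, and let $\tau=\sigma_y-g_y\,m$.

The measure $\tau$ is symmetric and has total variation $\|\tau\|\le C$. It annihilates $\tilde V$, since $\sigma_y\ll m$. Being symmetric, it also annihilates odd functions. So it annihilates $V$ and the constants.

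*The measure detects $F_y$.* Let $p$ be the Taylor polynomial of $F$ at zero of degree $K-1$. It is even, the absolute values of its coefficients sum to at most $C_0^K$, and $|F(t)-p(t)|\le(C_0|t|)^K$ on $[-1,1]$. Also,
$$\int\langle x,y\rangle^{2K}dm(x)\le(2K/d)^K=(4e)^K(2eL)^{-K}\le16^K/n.$$
Since $\tau$ annihilates $p(\langle\cdot,y\rangle)$,
$$\begin{aligned}\int F_y\,d\tau&=\int F\,d\sigma-\int p\,d\sigma-\int(F-p)(\langle x,y\rangle)\,g_y(x)\,dm(x)\\&\ge n^{-s'/2}-C(4C_0)^Kn^{-1/2}\ \ge\ n^{-s'/2}-Cn^{\eta-1/2}.\end{aligned}$$
For large $n$ this is at least $\frac12n^{-s'/2}$.

Apply Part 3 of Proposition 2.2 with $\mu=|\tau|/\|\tau\|$ and an even version $h$ of $d\tau/d|\tau|$. It gives $T-T_{V,W}\ge C^{-1}n^{-s'}$, which exceeds $n^{-s}$ for large $n$. ∎

### A.5 Theorem 2

**Part 1.** Let $u,u'$ be the potentials of $(\mu,\nu)$. For every $x$ one has $\int e^{u(x)+u'(y)-\gamma c(x,y)}d\nu(y)=1$. So $e^{u\oplus u'-\gamma c}\,(\mu'\otimes\nu)$ is a probability measure. Relative entropy with respect to it is nonnegative, which gives
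$$\gamma T(\mu',\nu)\ge\int u\,d\mu'+\int u'\,d\nu,$$
with equality when $\mu'=\mu$. Exchanging $\mu$ and $\mu'$ and using (2.2),
$$\gamma|T(\mu,\nu)-T(\mu',\nu)|\le\sup_\beta\Big|\int u_\beta\,d(\mu-\mu')\Big|.\tag{A.2}$$
Let $D=\mathrm{MMD}_{k_0}(\mu,\mu')\le2$. By Proposition 2.3, the right side is at most $2C_1\delta^s+C_1\delta^{s-1}D$. Take $\delta=D/2$, or let $\delta\to0$ if $D=0$. The second argument of $T$ is handled in the same way.

**Part 2.** Suppose $\gamma>\pi/2$. Apply Lemma C.1 with an exponent $s'\in(\theta,s)$, and then Lemma C.2. By Part 1 of Proposition 2.2, the values at $(\mu,\nu_y)$ and $((1+h)\mu,\nu_y)$ differ by at least $\delta^{s'}/\gamma$. This exceeds $\delta^s$ for small $\delta$.

Suppose $\gamma\le\pi/2$, so that $s>1$. Take orthogonal unit vectors $y,y'$ and put
$$\nu=\nu_y,\qquad\mu=\nu_{y'},\qquad\mu'=(1-\delta/2)\mu+(\delta/2)\nu_y.$$
The discrepancy is at most $\delta$. The values differ by $\delta F(1)/(2\gamma)$, which exceeds $\delta^s$ for small $\delta$.

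**Part 3.** Proposition 2.3 gives (i)⇒(ii), and (A.2) gives (ii)⇒(iii).

Assume (iii). Let $\sigma$ have mass zero and an even continuous density with compact support in $(-1,1)$. By Lemma C.2, Part 1 of Proposition 2.2 and homogeneity,
$$\Big|\int F\,d\sigma\Big|\le M\|\mathsf S_\sigma\|\qquad\text{for all }d\ge3,$$
with $M$ independent of $\sigma$ and $d$.

Now use (C.1). For $t$ in the support of $\sigma$ and $|U|\le1/2$, both $t$ and $t+i\sqrt{1-t^2}\,U$ have modulus at most some $r<1$. Their $j$th powers therefore differ by at most $jr^{j-1}|U|\le|U|/(1-r)$. As $d\to\infty$, $U\to0$ in probability. So $G_j(t)-t^j\to0$ uniformly in $j$ and in such $t$, and
$$\Big|\int F\,d\sigma\Big|\le M\sup_{j\ge0}\Big|\int t^{2j}d\sigma\Big|.$$
These moment sequences lie in $c_0$. The Hahn–Banach theorem gives $(b_j)\in\ell^1$ such that $\int F\,d\sigma=\int\sum_jb_jt^{2j}\,d\sigma$ for all such $\sigma$. Hence the even function $F(t)-\sum_jb_jt^{2j}$ is constant on $(-1,1)$.

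By analytic continuation, $\cosh(\gamma t)$ is the exponential of a bounded function on the open unit disc. It then has no zero in the closed disc, which forces $\pi/(2\gamma)>1$. ∎

### A.6 Theorem 3

Put $\delta=N^{-1/(2+2s)}$, so that $N^{-1/2}=\delta^{1+s}$ and $N^{-s/(1+s)}=\delta^{2s}$. Let $\vartheta_M=\inf_{z\in\mathcal Z_M}\int e^zdR_\gamma$.

Every $z\in\mathcal Z_M$ satisfies $|z|\le8\gamma$. It is also the inner product of a vector of norm at most $\sqrt2M$ with a fixed feature map of norm at most $2\sqrt2$. Symmetrization and contraction, applied to $e^z-1$, give
$$\mathbb E|\log\hat\vartheta_M-\log\vartheta_M|\le C_2MN^{-1/2},\tag{A.3}$$
where $C_2$ depends only on $\gamma$.

**Part 1.** The error is bounded by a constant, so assume that $N$ is large enough for $C_1\delta^s\le\gamma/2$. Since $M=C_1\delta^{s-1}$, Proposition 2.3 gives $z\in\mathcal Z_M$ with $\|z-z^*\|_\infty\le4C_1\delta^s$.

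For any element $z$ of $\mathcal Z_M$, the function $z-z^*$ has mean zero under $P_\gamma$. Therefore
$$\int e^zdR_\gamma=\vartheta^*\Big(1+\int\psi(z-z^*)\,dP_\gamma\Big).$$
It follows that $0\le\log(\vartheta_M/\vartheta^*)\le C\delta^{2s}$. The right side of (A.3) is also at most $C\delta^{2s}$.

**Part 2.** Let $\eta=\min\{1/2,1/(32C_2)\}$.

Suppose first that $M\le\eta\delta^{s-1}$. Take $P_X=\mu$, $P_Y=\nu_y$ and $h$ from Lemmas C.1 and C.2, with the kernel $k_0$ and $d$ large. Let $r=\delta^s/4$. For $z\in\mathcal Z_M$, the Gibbs inequality, (2.1) and Part 2 of Proposition 2.2 give
$$\log\frac{\int e^zdR_\gamma}{\vartheta^*}\ge\int z\,dP^{rh}+\gamma\big(T-J(P^{rh})\big)\ge-rM\delta+r\delta^s-r^2\ge\frac{\delta^{2s}}{16}.$$
The right side of (A.3) is at most $\delta^{2s}/32$. Hence $\gamma\,\mathbb E|\hat T_M-T|\ge\delta^{2s}/32$.

Suppose now that $M>\eta\delta^{s-1}$. Let $d=2N$, let $P_X$ be uniform on the standard basis vectors, and let $P_Y$ be the point mass at zero. Then $R_\gamma=P_X\otimes P_Y$ and $\vartheta^*=1$.

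Let $I$ be the set of indices of the basis vectors that occur in the sample. Put
$$v(x)=-t\sum_{i\in I}x_i^2,\qquad t=\min\{M/(6\sqrt N),\,2\gamma\}.$$
By (A.1), $\|v\|_{\mathcal H}\le t\sqrt{24|I|}\le M$, and clearly $\|v\|_\infty\le2\gamma$. At every sample point, $z_{v,0}=-t+t|I|/d\le-t/2$. Hence $\gamma(\hat T_M-T)\ge t/2\ge C^{-1}\delta^{2s}$. ∎

### A.7 Theorem 4

**Part 1.** As before, it suffices to treat one dimension $d=O(\log n)$. Let $d$ be even, and let $P_X=\mu$ be uniform on the cube $Q=\{\pm d^{-1/2}\}^d$. The other marginal will be $\nu_y$ with $y\in Q$.

Put $\alpha=\pi/(2\gamma)$ and $\Sigma=d\langle x,y\rangle$. Under $\mu$, $\Sigma$ is a sum of $d$ independent signs. Integrating the identity $\tanh t=\int_0^\infty\sin(tr)/\sinh(\pi r/2)\,dr$ and changing variables gives
$$F_y(x)=\int_0^\infty\frac{1-\cos(\varphi\Sigma)}{\varphi\sinh(\alpha d\varphi)}\,\mathrm d\varphi.\tag{A.4}$$

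*Step 1: the threshold.* Let $K\ge2$ be even and $d=LK$, where $L\ge2$ is an integer. Let $\mathcal L$ be the span of the Walsh functions of degree $K$, and let $D=\binom dK$ be its dimension. Elements of $\mathcal L$ are even and have mean zero.

By (A.4), $\int F_yg\,d\mu=\lambda g(y)$ for all $g\in\mathcal L$, where
$$|\lambda|=\int_0^\infty\frac{\sin^K\varphi\,\cos^{d-K}\varphi}{\varphi\sinh(\alpha d\varphi)}\,\mathrm d\varphi.\tag{A.5}$$
The integrand is nonnegative because $K$ and $d$ are even.

Suppose $D\ge2n$. Let $\kappa$ be the kernel of the orthogonal projection of $L^2(\mu)$ onto $\mathcal L\cap V^\perp$. Its diagonal is at most $D$ and has mean at least $D/2$. In particular $|\kappa|\le D$. Choose $y$ with $\kappa(y,y)\ge D/2$, and let
$$h=r\operatorname{sign}(\lambda)\,\kappa(\cdot,y),\qquad r=\min\{|\lambda|/2,\,1/D\}.$$
Part 3 of Proposition 2.2 gives
$$\gamma(T-T_{V,W})\ge r(|\lambda|-r)\,\kappa(y,y)\ge\tfrac18\min\{D\lambda^2,|\lambda|\}.\tag{A.6}$$

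Fix a large $L$ and let $K\to\infty$. Use Stirling's formula for $D$, and restrict (A.5) to small neighborhoods of $\varphi=1/(\alpha L)$. This gives
$$\lim_K\frac{\log D}K=\log L+1+o(1),\qquad\liminf_K\frac{\log|\lambda|}K\ge-\log L-1+\log\frac1\alpha+o(1),$$
where $o(1)$ refers to $L\to\infty$.

For any $\gamma$ and any $\eta>0$, a large $L$ therefore gives $|\lambda|\ge D^{-1-\eta}$ for all large $K$. If $\gamma>\pi/2$, then $\log(1/\alpha)>0$, and a large $L$ gives $|\lambda|\ge D^{-s_0}$ with $s_0<1$.

Take $K$ to be the least even integer with $D\ge2n$. Then $D=n^{1+o(1)}$ and $d=O(\log n)$. So (A.6) proves the bound for every $s>1$, and for some $s<1$ when $\gamma>\pi/2$. This completes Part 1 when $\gamma\le22$.

*Step 2: $\gamma>22$.* Put $n_1=n+1$, and let $d$ be the least even integer with $2^{d/2}\ge n_1^3$. Let $\chi_y(x)=\cos(\pi\Sigma/4)$. The integral operator on $L^2(\mu)$ with this kernel is diagonal in the Walsh basis and has norm at most $2^{-d/2}$.

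By (A.4),
$$\Gamma:=-\int F_y\chi_y\,d\mu=\int_0^\infty\frac{\frac12\cos^d(\varphi-\frac\pi4)+\frac12\cos^d(\varphi+\frac\pi4)-2^{-d/2}}{\varphi\sinh(\alpha d\varphi)}\,\mathrm d\varphi.$$
The squares of the two cosines sum to one, so the numerator is nonnegative by convexity. On $[\pi/4-1/d,\pi/4]$ it is at least $1/8$. Hence
$$\Gamma\ge\frac{e^{-\pi\alpha d/4}}{4d}=n^{-3\pi^2/(4\gamma\log2)-o(1)},\qquad\text{and}\qquad\frac{3\pi^2}{4\log2}<10.7.$$

Let $\tilde V\subset L^1(\mu)$ be spanned by the constants and the even parts of elements of $V$. Take an Auerbach basis $(e_i)$ of $\tilde V$. Thus $\|e_i\|_1=1$, and the coordinates of any $v\in\tilde V$ are bounded by $\|v\|_1$.

The set $G=\{\sum_i|e_i|\le n_1^2\}$ has $\mu(G^c)\le1/n_1$, and $\|1_Ge_i\|_2\le n_1$. Averaging over $y$ and using the operator norm bound gives a point $y\in Q$ with
$$\sum_i\Big|\int_Ge_i\chi_y\,d\mu\Big|\le n_1^2\,2^{-d/2}\le1/n_1.$$
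Let $v$ be a best $L^1(\mu)$ approximation to $F_y$ in $\tilde V$. Since $0\le F_y\le\gamma$, one has $\|v\|_1\le2\gamma$. Splitting $\Gamma$ over $G$ and $G^c$ gives
$$\Gamma\le\|F_y-v\|_1+3\gamma/n_1.$$
So $\|F_y-v\|_1\ge n^{-10.7/\gamma}$ for large $n$.

By duality there is $h$ with $|h|\le1$ that annihilates $\tilde V$ and satisfies $\int F_yh\,d\mu\ge n^{-10.7/\gamma}$. Its even part has the same properties and annihilates $V$. Part 3 of Proposition 2.2 gives $T-T_{V,W}\ge n^{-22/\gamma}$ for large $n$.

**Part 2.** Apply Lemma B.3 and (B.1) to the algebra $\mathcal F$ with $\delta=n^{-1/2}$, and take real parts on $B_d$. This gives a function $g(x)=\sum_jb_j\cos(\langle\xi_j,x\rangle+t_j)$ with
$$\|f_\beta-g\|_\infty\le Cn^{-s/2},\qquad\sum_j|b_j|(1+|\xi_j|)^2\le M:=Cn^{(1-s)/2}.$$
A function $q\in C^2[-1,1]$ satisfies
$$q(t)=q(-1)+q'(-1)(t+1)_++\int_{-1}^1q''(r)(t-r)_+\,dr.$$
Apply this to each cosine. Up to a constant, $g$ is then an integral of functions $(\langle\cdot,e\rangle-t)_+$, with $|e|=1$ and $|t|\le1$, against a signed measure of total variation at most $2M$.

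Draw $n$ independent units from the normalized variation of this measure. This gives a random $g_n$ with $\mathbb Eg_n=g$, equal to a constant plus an average of $n$ independent multiples of units, each bounded by $4M$. With $\epsilon=f_\beta(x)-g(x)$, Hoeffding's lemma gives, for every $x$,
$$\mathbb E\,\psi\big(2(f_\beta-g_n)(x)\big)\le e^{2\epsilon+32M^2/n}-1-2\epsilon\le Cn^{-s}.$$
So for some realization, $v=\frac\gamma2|\cdot|^2-g_n$ satisfies $\int\psi(2(v-u_\beta))\,dP_X\le Cn^{-s}$. Construct $w$ in the same way and apply Part 2 of Proposition 2.1. ∎

## B Technical Lemmas for the Upper Bounds

All dimensions are treated at once. Let $B$ be the closed unit ball of real $\ell^2$, and regard each $B_d$ as a subset of $B$. The functions $\phi_\beta$ and $f_\beta$ are defined on $B$ by the same formulas. Write $\ell_y=\langle\cdot,y\rangle$.

Two spaces of complex functions on $B$ are used.

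- $\mathcal A$ consists of the series $g(x)=\sum_{j\ge0}\langle A_j,x^{\otimes j}\rangle$ with $\|g\|_{\mathcal A}=\sum_j(j+1)|A_j|<\infty$. Here $A_j$ is a symmetric complex tensor and $|A_j|$ is its Hilbert–Schmidt norm.
- $\mathcal F$ consists of the series $g(x)=\sum_jb_je^{i\langle\xi_j,x\rangle}$ with $\xi_j\in\ell^2$ and $\sum_j|b_j|(1+|\xi_j|)^2<\infty$. Its norm is the infimum of this sum over all representations.

Both are commutative unital Banach algebras whose norms dominate $\|\cdot\|_\infty$. Indeed, both weights are submultiplicative, and symmetrization does not increase the Hilbert–Schmidt norm.

In both algebras $\|\ell_y\|\le C|y|$. For $\mathcal F$, this follows by extending $t\mapsto t$ from $[-1,1]$ to a smooth periodic function. So $y\mapsto e^{\gamma\ell_y}$ is continuous, and $\phi_\beta=\int e^{\gamma\ell_y}d\beta(y)$ is a Bochner integral of norm at most $e^{C\gamma}$.

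Let $\mathcal B$ be $\mathcal A$ or $\mathcal F$, and let $0<s\le1$. Define $\mathcal B_s$ as the set of functions $f$ for which
$$\|f\|_s=\inf\Big\{\sum_j\|g_j\|_{\mathcal B}^s\|g_j\|_\infty^{1-s}:\ f=\sum_jg_j,\ g_j\in\mathcal B\Big\}$$
is finite. Such series converge absolutely and uniformly, and $\|f\|_\infty\le\|f\|_s$. Concatenating representations shows that $\|\cdot\|_s$ is a complete norm. Multiplying them term by term shows that it is submultiplicative. Thus $\mathcal B_s$ is a commutative unital Banach algebra that contains $\mathcal B$ contractively, and $\mathcal B_1=\mathcal B$.

Given $\delta>0$ and a nearly optimal representation of $f$, let $g$ be the sum of the terms with $\delta\|g_j\|_{\mathcal B}\le\|g_j\|_\infty$. Then
$$\|f-g\|_\infty+\delta\|g\|_{\mathcal B}\le\sum_j\min\{\|g_j\|_\infty,\ \delta\|g_j\|_{\mathcal B}\}\le2\delta^s\|f\|_s.\tag{B.1}$$

Recall that a character of a commutative unital Banach algebra is a nonzero multiplicative linear functional. Characters are contractive, and the spectrum of an element is the set of its values under all characters.

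**Lemma B.1.** *Let $|y|\le1$. Every character $\chi$ of $\mathcal A_s$ satisfies $|\operatorname{Im}\chi(\ell_y)|\le\tan(\pi s/4)$. Every character $\chi$ of $\mathcal F_s$ satisfies $\chi(\ell_y)\in\mathbb R$.*

*Proof.* Put $z=\chi(\ell_y)$. For $\mathcal F_s$, one has $|e^{itz}|\le\|e^{it\ell_y}\|_{\mathcal F}\le(1+|t|)^2$ for all real $t$. So $z$ is real.

For $\mathcal A_s$, let $p$ be a polynomial. Write $\|p\|_{\mathbb D}$ and $\|p\|_I$ for its suprema on the closed unit disc and on $[-1,1]$. Cauchy's estimates give $\|p(\ell_y)\|_{\mathcal A}\le(\deg p+1)^2\|p\|_{\mathbb D}$. Hence
$$|p(z)|\le(\deg p+1)^{2s}\,\|p\|_{\mathbb D}^s\,\|p\|_I^{1-s}.$$
Apply this to the powers of $p$ and take roots. In the limit,
$$|p(z)|\le\|p\|_{\mathbb D}^s\,\|p\|_I^{1-s}.\tag{B.2}$$
In particular $|z|\le1$. By Taylor approximation, (B.2) extends to functions holomorphic near the closed disc.

For $0<r<1$, take $p(t)=\exp(\pm i\operatorname{artanh}(rt))$. This has modulus one on $[-1,1]$ and modulus at most $e^{\pi/4}$ on the disc. So $rz=\tanh(a+ib)$ with $a$ real and $|b|\le\pi s/4$. Finally,
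$$|\operatorname{Im}\tanh(a+ib)|=\frac{|\sin2b|}{\cosh2a+\cos2b}\le|\tan b|.$$
Let $r\uparrow1$. ∎

Call a probability measure $\beta$ on some $B_d$ *aligned* if $\int yy^\top d\beta(y)$ is diagonal with nonincreasing entries. Every $\beta$ is a rotation of an aligned one. Let $\mathcal K$ be the set of all $\phi_\beta$ with $\beta$ aligned, over all dimensions.

**Lemma B.2.** *The set $\mathcal K$ is totally bounded in $\mathcal A_s$ for $0<s\le1$, and in $\mathcal F_s$ for $0<s<1$.*

*Proof.* Let $\beta$ be aligned, with diagonal entries $\lambda_i$. They sum to at most one, so $\lambda_i\le1/i$. Let $Y,Y'$ be independent with law $\beta$. Fix $l\ge1$ and write $Y=Y_1+Y_2$, where $Y_1$ is the projection of $Y$ onto the first $l$ coordinates. Decompose $Y'$ in the same way. Then
$$Y^{\otimes j}-Y_1^{\otimes j}=\sum_{i=1}^jY_1^{\otimes(i-1)}\otimes Y_2\otimes Y^{\otimes(j-i)}.$$
The expectation of the $i$th term has squared Hilbert–Schmidt norm
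$$\mathbb E\big[\langle Y_1,Y_1'\rangle^{i-1}\langle Y_2,Y_2'\rangle\langle Y,Y'\rangle^{j-i}\big]\le\mathbb E|\langle Y_2,Y_2'\rangle|\le\Big(\sum_{r>l}\lambda_r^2\Big)^{1/2}\le l^{-1/2}.$$
If $\beta_l$ is the law of $Y_1$, it follows that
$$\|\phi_\beta-\phi_{\beta_l}\|_{\mathcal A}\le l^{-1/4}\sum_{j\ge1}\frac{(j+1)j\gamma^j}{j!}.$$
The functions $\phi_{\beta_l}$ lie in the closed convex hull of the compact set $\{e^{\gamma\ell_y}:y\in B_l\}$. This hull is compact in $\mathcal A$ by Mazur's theorem. Since $l$ is arbitrary, $\mathcal K$ is totally bounded in $\mathcal A$. It is therefore totally bounded in $\mathcal A_s$ and in the uniform norm.

The set $\mathcal K$ is also bounded in $\mathcal F$. The inequality $\|f\|_s\le\|f\|_{\mathcal F}^s\|f\|_\infty^{1-s}$, applied to differences of its elements, proves the last claim. ∎

**Lemma B.3.** *Let $\mathcal B=\mathcal A$ with $s$ admissible, or $\mathcal B=\mathcal F$ with $0<s<1$. Then $\sup_{d,\beta}\|f_\beta\|_s<\infty$.*

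*Proof.* Rotations act isometrically on $\mathcal B_s$, so it suffices to treat aligned $\beta$. For a character $\chi$,
$$\chi(\phi_\beta)=\int e^{\gamma\chi(\ell_y)}d\beta(y).$$
Here $|\chi(\ell_y)|\le C$. By Lemma B.1, $\gamma|\operatorname{Im}\chi(\ell_y)|$ is bounded by a constant smaller than $\pi/2$. So $\chi(\phi_\beta)$ lies in a compact set
$$\Omega=\{\zeta\in\mathbb C:\ \operatorname{Re}\zeta\ge\eta,\ |\zeta|\le1/\eta\},$$
where $\eta>0$ depends only on $\gamma$ and $s$. Characters are continuous, so every element of the closure $\overline{\mathcal K}$ in $\mathcal B_s$ has spectrum in $\Omega$.

Let $\mathcal C$ be a contour in the right half-plane that surrounds $\Omega$. By Lemma B.2, $\mathcal C\times\overline{\mathcal K}$ is compact. The resolvent $(\zeta,\phi)\mapsto(\zeta-\phi)^{-1}$ is continuous on this set, and hence bounded. Therefore
$$\frac1{2\pi i}\oint_{\mathcal C}(\log\zeta)\,(\zeta-\phi_\beta)^{-1}d\zeta$$
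is bounded in $\mathcal B_s$, uniformly in $d$ and in aligned $\beta$. Evaluating it at points of $B$ and using Cauchy's formula shows that it equals $f_\beta$. ∎

## C Technical Lemmas for the Lower Bounds

Let $d\ge3$, and let $m$ be the uniform probability measure on the unit sphere of $\mathbb R^d$. For a unit vector $y$, let $m_{y,t}$ be the uniform probability measure on the slice of the sphere where $\langle x,y\rangle=t$. For a finite signed measure $\sigma$ on $(-1,1)$ with a density, define
$$\sigma_y=\int m_{y,t}\,d\sigma(t),\qquad(\mathsf S_\sigma g)(y)=\int g\,d\sigma_y.$$
Then $\sigma_y\ll m$, $\|\sigma_y\|=\|\sigma\|$ and $\int F_y\,d\sigma_y=\int F\,d\sigma$. If $\sigma$ is symmetric, so is $\sigma_y$.

By the Funk–Hecke formula, $\mathsf S_\sigma$ multiplies spherical harmonics of degree $j$ by $\int G_j\,d\sigma$. Here $G_j$ is the Gegenbauer polynomial normalized by $G_j(1)=1$. Laplace's representation of $G_j$ (for both facts see Müller, 1966) then gives the operator norm on $L^2(m)$:
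$$\|\mathsf S_\sigma\|=\sup_{j\ge0}\Big|\int G_j\,d\sigma\Big|,\qquad G_j(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,U\big)^j.\tag{C.1}$$
The variable $U$ is one coordinate of a uniform point on the unit sphere of $\mathbb R^{d-1}$. It satisfies $\mathbb P(|U|>\rho)\le2e^{-(d-1)\rho^2/2}$.

**Lemma C.1.** *Let $\gamma>\pi/2$ and $s>\theta$. There is $A$ such that, for every $0<\delta\le1/A$, some symmetric signed measure $\sigma$ on $(-1,1)$, with a density, mass zero and $\|\sigma\|\le1$, satisfies*
$$\int F\,d\sigma\ge\delta^s,\qquad\sup_{j\ge0}\Big|\int t^jd\sigma\Big|\le\delta,\qquad\|\mathsf S_\sigma\|\le\delta\ \text{ for all }d\ge A\log(1/\delta).$$

*Proof.* Put $\alpha=\pi/(2\gamma)$ and $b=\arctan\alpha=\pi\theta/4$. Fix $\lambda\in(0,1/4)$ with $b/(\pi/4-2\lambda)<s$. Define $\xi$ by $\delta=e^{-\xi(\pi/4-2\lambda)}$, so that $\xi$ is large when $\delta$ is small. Let
$$\Lambda(\zeta)=e^{\xi(i\zeta-\lambda\zeta^2)},\qquad\text{so that}\qquad|\Lambda(p+iq)|=e^{-\xi(q-\lambda q^2+\lambda p^2)}.$$
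Note that $|\Lambda'(\zeta)|\le\xi(1+|\zeta|)|\Lambda(\zeta)|$.

Let $\sigma_0$ be the image under $p\mapsto\tanh p$ of the measure $-\operatorname{Im}\Lambda'(p)\,dp$ on $\mathbb R$. It is symmetric, has a density and mass zero, and satisfies $\|\sigma_0\|\le\int_{\mathbb R}|\Lambda'|\le C\xi$.

*The integral of $F$.* Integration by parts gives
$$\int F\,d\sigma_0=\operatorname{Im}\int_{\mathbb R}\Psi(p)\Lambda(p)\,dp,$$
where $\Psi$ is the logarithmic derivative of $\zeta\mapsto\cosh(\gamma\tanh\zeta)$.

The map $\tanh$ is holomorphic and injective on $|\operatorname{Im}\zeta|<\pi/2$, and $\tanh(iq)=i\tan q$. So the poles of $\Psi$ in the upper half of this strip are the points $i\arctan((2j+1)\alpha)$ with $j\ge0$. Each is simple with residue one.

Fix $b'\in(b,\arctan3\alpha)$. The function $\Psi$ is bounded on the line $\operatorname{Im}\zeta=b'$. It tends to zero as $|\operatorname{Re}\zeta|\to\infty$, uniformly for $0\le\operatorname{Im}\zeta\le b'$. Moving the contour to that line gives
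$$\int F\,d\sigma_0=2\pi e^{-\xi(b-\lambda b^2)}+O\big(e^{-\xi(b'-\lambda b'^2)}\big).$$
The function $q\mapsto q-\lambda q^2$ is strictly increasing on $[0,\pi/2]$. Hence $\int F\,d\sigma_0\ge e^{-\xi b}$ for large $\xi$.

*The moments and the operator norm.* For $\zeta=p+iq$, put $Z_U(\zeta)=(\sinh\zeta+iU)/\cosh\zeta$. On the real axis, with $t=\tanh p$, this equals $t+i\sqrt{1-t^2}\,U$. Direct calculation gives
$$|\cosh\zeta|^2-|\sinh\zeta+iU|^2=\cos2q-2U\cosh p\,\sin q-U^2.\tag{C.2}$$
In particular $|Z_U|\le1$ on $\mathbb R$.

Set
$$p_0=\lambda^{-1/2},\qquad q_0=\frac\pi4-\lambda,\qquad\rho=\frac{\cos2q_0}{3\cosh p_0}.$$
If $|U|\le\rho$, then (C.2) shows that $|Z_U|\le1$ on the rectangle $|p|\le p_0$, $0\le q\le q_0$.

In $\int_{\mathbb R}Z_U^j\Lambda'$, replace the segment $[-p_0,p_0]$ by the other three sides of this rectangle. On the top side $|\Lambda|\le\delta$. On the vertical sides $|\Lambda|\le e^{-\xi}\le\delta$. The two real tails contribute at most $C\xi e^{-\xi}$. Therefore
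$$\sup_{j\ge0}\Big|\int_{\mathbb R}Z_U(p)^j\Lambda'(p)\,dp\Big|\le C\xi\delta\qquad(|U|\le\rho).\tag{C.3}$$
The case $U=0$ bounds every moment of $\sigma_0$ by $C\xi\delta$.

For $|U|>\rho$ the left side of (C.3) is at most $C\xi$. This event has probability at most $\delta$ when $d\ge A\log(1/\delta)$ and $A$ is large. Since $G_j$ is real,
$$\int G_j\,d\sigma_0=-\operatorname{Im}\,\mathbb E\int_{\mathbb R}Z_U(p)^j\Lambda'(p)\,dp.$$
So (C.1) gives $\|\mathsf S_{\sigma_0}\|\le C\xi\delta$.

Finally, take $\sigma=\sigma_0/(C\xi)$ with $C$ large. The bounds on the total variation, the moments and the operator norm all hold. Moreover,
$$\int F\,d\sigma\ge\frac{\delta^{\,b/(\pi/4-2\lambda)}}{C\xi}\ge\delta^s$$
for small $\delta$. ∎

**Lemma C.2.** *Let $\sigma\ne0$ be a symmetric signed measure on $(-1,1)$ with a density, mass zero and $\|\sigma\|\le1$. Let $k$ be a normalized kernel on $B_d$, with $d\ge3$. Then there are a unit vector $y$, a symmetric probability measure $\mu$ on the sphere, and an even function $h$ with $|h|\le1$ and $\int h\,d\mu=0$, such that*
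$$\int F_yh\,d\mu=\int F\,d\sigma,\qquad\mathrm{MMD}_k\big(\mu,(1+h)\mu\big)\le\|\mathsf S_\sigma\|.$$

*Proof.* Let $(e_i)$ be an orthonormal basis of $\mathcal H_k$, so that $\sum_ie_i(x)^2=k(x,x)\le1$. Then
$$\int\sum_i(\mathsf S_\sigma e_i)(y)^2\,dm(y)\le\|\mathsf S_\sigma\|^2\sum_i\int e_i^2\,dm\le\|\mathsf S_\sigma\|^2.$$
Choose $y$ with $\sum_i(\int e_i\,d\sigma_y)^2\le\|\mathsf S_\sigma\|^2$. Put $\mu=|\sigma_y|/\|\sigma\|$, and let $h$ be an even version of $d\sigma_y/d\mu$ with $|h|\le\|\sigma\|$. Then $h\mu=\sigma_y$, which gives the first identity. The squared discrepancy equals $\sum_i(\int e_i\,d\sigma_y)^2$, which gives the second claim. ∎
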